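# On the Optimal Cost of Unbiased Score Estimation for Partially Observed Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of estimating the score, i.e. the parameter gradient of the log-likelihood, of a $d$-dimensional diffusion observed with noise at $T$ times. Heng, Houssineau and Jasra (2021) constructed an unbiased estimator with finite variance, but with infinite expected cost and no control in $T$. For every $\varepsilon>0$, we construct an unbiased estimator with variance at most $\varepsilon^2$ and expected cost $T^{d+2}+T^4\varepsilon^{-2}$, up to a power of $\log T$. We prove that no algorithm, biased or not, can improve either term by more than such a power. No ergodicity or filter stability is assumed. The drift and observation density need not be continuous in the state, and the diffusion coefficient may be Hölder continuous and depend on the parameter. On the same class of models, particle methods that propose from the prior dynamics have cost exponential in $T$, even with exact simulation. The estimator is built from a sparse stochastic mesh, and its analysis rests on a Harnack inequality for the likelihood of future observations.

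**Keywords:** Partially observed diffusions, unbiased estimation, stochastic mesh, Harnack inequality, complexity lower bounds.

## 1 Introduction

Let the latent process $(X_t)_{t\ge0}$ solve
$$dX_t=a_\theta(X_t)\,dt+\sigma_\theta(X_t)\,dW_t,\qquad X_0=x_\star\in\mathbb R^d, \tag{1}$$
where $W$ is a $d$-dimensional Brownian motion and $\theta$ ranges over an open set $\Theta\subseteq\mathbb R^{d_\theta}$. At each time $t=1,\dots,T$, a datum $y_t$ is drawn from a density $g_\theta(\cdot\,|X_t)$. The likelihood and the score are
$$Z=\mathbb E\Big[\prod_{t=1}^T g_\theta(y_t|X_t)\Big],\qquad S(\theta)=\nabla_\theta\log Z. \tag{2}$$
Stochastic gradient ascent and stochastic gradient Langevin dynamics need a new estimate of $S(\theta)$ at every iteration. One therefore wants an estimator without bias whose variance and cost are both under control.

Heng, Houssineau and Jasra (2021, Theorem 2) obtained an unbiased estimator with finite variance by coupling four conditional particle filters across two levels of Euler discretization. They assume that the coefficients are bounded, Lipschitz and $\mathcal C^2$, that $\sigma$ is uniformly elliptic and free of $\theta$, and that $g_\theta$ is Lipschitz and bounded above and below. As they point out, their estimator has infinite expected cost. The dependence of their bounds on $T$ is not quantified.

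Later work has mostly concerned time-discretization. Awadelkarim et al. (2023) estimate the maximizer of the likelihood without bias. Alvarez and Jasra (2025) do so with finite variance and allow $\sigma$ to depend on $\theta$. Chada et al. (2021) remove the discretization bias from Bayesian inference, and Beh et al. (2026) show that maximally coupled resampling limits the variance rate across levels. Blanchet, Jin and Liu (2026) simulate elliptic diffusions and their bridges exactly at finite expected cost. Their bridge sampler uses a graph of spatial cells and is polynomial in the horizon, but it conditions on a terminal value rather than on a sequence of noisy observations.

The horizon is a separate difficulty. The known polynomial bounds for particle filters and smoothers rely on mixing or drift conditions (Cérou et al., 2011; Whiteley, 2013; Lee et al., 2020). These conditions do not follow from the assumptions of Heng et al., which allow $X$ to be a Brownian motion. Under those assumptions, particle methods driven by the prior dynamics can need $e^{cT}$ operations (Proposition 1), and exact simulation does not help.

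We determine the cost of the problem on a larger class of models. Up to powers of $\log T$, the least expected cost of a root mean square error $\varepsilon\le cT$ is
$$T^{d+2}+T^4\varepsilon^{-2}, \tag{3}$$
and it is attained by an exactly unbiased estimator (Theorems 2 and 3).

Several ingredients come from earlier work.

- Transition densities are estimated with a randomized parametrix (Bally and Kohatsu-Higa, 2015; Andersson and Kohatsu-Higa, 2017), in essentially the bounded form of Blanchet, Jin and Liu (2026, Section 3.1).
- The stochastic mesh is due to Broadie and Glasserman (2004). The use of a fixed number of random links per node is in the spirit of Olsson and Westerborn (2017).
- The bias of a ratio is removed by the antithetic scheme of Blanchet and Glynn (2015), which builds on McLeish (2011) and Rhee and Glynn (2015).
- Our Harnack inequality is modelled on the logarithmic bound of Khanin, Khmelev and Sobolevskii (2003) for the speed of action minimizers in a bounded potential.
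- The lower bound ends with the change-of-measure argument used for best-arm identification (Mannor and Tsitsiklis, 2004).

Our contributions are the Harnack inequality, the analysis of the mesh on an unbounded space without mixing, the adaptive allocation of its nodes, and the hard instances.

Section 2 expresses the score through a linear recursion, and Section 3 describes the estimator. The results are stated in Section 4 and proved in the appendix.

## 2 Score functions

We fix $\theta$, usually drop it from the notation, and put $\Sigma=\sigma\sigma^*$. The constants $M\ge2$ and $\alpha\in(0,1]$ are those of Assumption 1 below. In particular, $M^{-1}I_d\le\Sigma\le MI_d$ and $\Sigma$ is $\alpha$-Hölder.

### 2.1 Representation on a refined grid

Let $p_t(x,x')$ be the transition density of (1), and set
$$m=\big\lceil(\log eT)^{6+8/\alpha}\big\rceil,\qquad \tau=1/m,\qquad K=mT.$$
Let $G_k=g_\theta(y_t|\cdot)$ if $k=mt$ with $t\in\{1,\dots,T\}$, and $G_k=1$ for all other $k\ge1$. Define $Q_k(x,x')=p_\tau(x,x')G_k(x')$ and
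$$h_k=1\ \ (k\ge K),\qquad h_{k-1}(x)=\int Q_k(x,x')h_k(x')\,dx'.$$
Thus $h_k(x)$ is the likelihood of the observations after time $k\tau$ given $X_{k\tau}=x$, and $Z=h_0(x_\star)$. This involves no approximation. The step $\tau$ is chosen so that $h_k$ varies by a bounded factor over distances of order $\sqrt\tau$.

Let $C_0$ be the constant of Lemma 1. The pairs $f_k=(h_k,\nabla_\theta h_k/(C_0K))$ satisfy $f_K=(1,0)$ and
$$f_{k-1}(x)=\int\Lambda_k(x,x')f_k(x')\,dx', \tag{4}$$
where $\Lambda_k(x,x')$ is the linear map
$$(z,s)\mapsto\Big(Q_kz,\ Q_ks+\frac{z\nabla_\theta Q_k}{C_0K}\Big),\qquad (z,s)\in\mathbb R\times\mathbb R^{d_\theta}. \tag{5}$$
Lemma 1 justifies differentiating under the integral.

### 2.2 Unbiased estimation of the kernels

Let $\beta=\alpha/2$, and let $\varphi_t$ be the density of $\mathcal N_d(0,2MtI_d)$. With $\omega=\Sigma(x')^{-1}(x'-x)/t$, define
$$\tilde p_t(x,x')=\mathcal N_d(x'-x;0,t\Sigma(x')),$$
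$$\Phi_t(x,x')=\tilde p_t(x,x')\Big\{a(x)^*\omega+\tfrac12\operatorname{tr}\big[(\Sigma(x)-\Sigma(x'))(\omega\omega^*-\Sigma(x')^{-1}/t)\big]\Big\}.$$

Draw $J\ge0$ with $\mathbb P(J=j)=2^{-j-1}$. Draw $(u_0,\dots,u_J)$ as $\tau$ times a Dirichlet$(1,\beta,\dots,\beta)$ vector. Let $z_0=x,z_1,\dots,z_{J+1}=x'$ be the values of a Brownian bridge from $x$ to $x'$, with diffusion matrix $2MI_d$, at times separated by $u_0,\dots,u_J$. Set
$$\widehat p(x,x')=\varphi_\tau(x'-x)\,\frac{2^{J+1}\tau^{J\beta}\Gamma(\beta)^J}{\Gamma(1+J\beta)}\,\frac{\tilde p_{u_0}(z_0,z_1)}{\varphi_{u_0}(z_1-z_0)}\prod_{i=1}^J\frac{\Phi_{u_i}(z_i,z_{i+1})}{u_i^{\beta-1}\varphi_{u_i}(z_{i+1}-z_i)} \tag{6}$$
and $\widehat Q_k(x,x')=\widehat p(x,x')G_k(x')$. The law of the draws does not depend on $\theta$, so $\nabla_\theta\widehat Q_k$ is given by the product rule. These estimates can be negative, which the analysis allows.

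## 3 Score estimation

### 3.1 Unbiased estimation strategy

We will generate $U_1,U_2,\dots$ which, given a pilot computation, are i.i.d. with mean $f_0(x_\star)=Z\cdot(1,S(\theta)/(C_0K))$. With the constant $C_1\ge1$ of Lemma 4, put
$$\Psi(z,s)=\begin{cases}s/z&\text{if }z>0\text{ and }|s|\le2C_1z,\\0&\text{otherwise.}\end{cases}$$
Let $\bar U_l$ be the average of the first $2^l$ variables and $\bar U'_l$ the average of the next $2^l$. Define
$$I_0=\Psi(U_1),\qquad I_l=\Psi(\bar U_l)-\tfrac12\{\Psi(\bar U_{l-1})+\Psi(\bar U'_{l-1})\}\quad(l\ge1).$$
Draw $L$ independently with $\mathbb P(L\ge l)=2^{-3l/2}$. The estimator is
$$\widehat S(\theta)=C_0K\sum_{l=0}^L2^{3l/2}I_l. \tag{7}$$

### 3.2 Unbiased estimation of the likelihood and its gradient

Partition $\mathbb R^d$ into cubic cells of side $\sqrt\tau$ and volume $v=\tau^{d/2}$. The cell containing $x$ has index $[x]=\lfloor x/\sqrt\tau\rfloor\in\mathbb Z^d$. Let $\kappa(c)=3^{-d}2^{-|c|_1}$, which is a probability mass function on $\mathbb Z^d$.

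The following algorithm estimates $f_0(x_\star)$ for any recursion of the form (4). The integer $D$ will not depend on $T$ or $\varepsilon$.

> **Algorithm 1 (sparse mesh).**
>
> **Input:** integers $n\ge1$ and $N_{k,c}\ge DK$ for $1\le k\le K$ and $c\in\mathbb Z^d$; unbiased estimators $\widehat\Lambda_k$ of the kernels; a terminal vector $f_K$.
>
> 1. Layer $0$ has $n$ roots, all at position $x_\star$. For $k\ge1$, layer $k$ has $N_{k,c}$ nodes $w$ in cell $c$, at independent uniform positions $x_w$.
> 2. Each node $u$ of layer $k-1$ draws $D$ independent edges. For each edge, draw a cell $c$ with probability $\kappa(c-[x_u])$, then a node $w$ uniformly among those of layer $k$ in cell $c$, then a fresh copy of $\widehat\Lambda_k(x_u,x_w)$.
> 3. Put $F_w=f_K$ on layer $K$. Going backwards, for $u$ in layer $k-1$ put
> $$F_u=\frac1D\sum_{\text{edges }u\to w}\frac{v}{\kappa([x_w]-[x_u])}\,\widehat\Lambda_k(x_u,x_w)F_w.$$
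>
> **Output:** the average $\widehat f$ of $F_u$ over the roots.

The mesh is infinite, but we generate only the finitely many nodes that can be reached from a root. This is done in one forward sweep, and each node is generated once. The state space is therefore never truncated.

The variables $U_i$ are independent outputs of Algorithm 1 for the kernel (5), with $\widehat Q_k$ in place of $Q_k$.

### 3.3 Allocation of the nodes

The choice $N_{k,c}=DK$ already gives a bounded relative error. To reduce the error efficiently, extra nodes should go where the smoothing distribution has its mass. Since the gradient must be covered as well, we use the slightly larger kernels
$$\bar Q_k(x,x')=Q_k(x,x')+K^{-1}\varphi_\tau(x'-x),\qquad 1\le k\le K.$$
Define $\bar h_k$ from $\bar Q_k$ by the same recursion as $h_k$, with $\bar h_K=1$, and let $\bar Z=\bar h_0(x_\star)$. Consider the Markov chain started at $x_\star$ with transition densities
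$$\bar P_k(x,x')=\bar Q_k(x,x')\bar h_k(x')/\bar h_{k-1}(x). \tag{8}$$
Let $\pi_k$ be the law of its cell at step $k$.

We learn these laws in rounds $r=0,1,\dots$, starting from $\widehat\pi^0_k=0$. Let $\kappa_r(c)=\kappa(c)\mathbb I\{|c|_\infty\le r\}$. *Allocation $r$* is
$$n=K4^r,\qquad N_{k,c}=DK+\big\lceil n\,(\kappa_r*\widehat\pi^r_{k-1})(c)\big\rceil. \tag{9}$$

> **Algorithm 2 (pilot round $r$).**
>
> 1. Run Algorithm 1 with allocation $r$, the scalar kernels $\widehat Q_k+\varphi_\tau/K$ and terminal value $1$. The output $\widetilde Z$ is a sum of contributions of paths from a root to layer $K$.
> 2. For $0\le k<K$, let $V_k(c)$ be the total contribution of the paths that visit cell $c$ in layer $k$. One forward and one backward pass over the edges give all these numbers.
> 3. Let $\widehat\pi_k^{r+1}$ be the $\ell^2$-projection of $V_k/\widetilde Z$ onto $\{\pi\ge0:\sum_c\pi(c)\le1\}$. If $\widetilde Z=0$, set $\widehat\pi_k^{r+1}=0$.

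The projection does not enlarge the support, and it takes expected time linear in the size of the support (Duchi et al., 2008).

### 3.4 Summary of the method and choice of tuning parameters

> **Input:** a target accuracy $\varepsilon>0$.
>
> 1. Let $R\ge0$ be the least integer with $C_3K2^{-R}\le\varepsilon$.
> 2. Run the pilot rounds $r=0,\dots,R-1$.
> 3. Draw $L$, and generate $U_1,\dots,U_{2^L}$ with allocation $R$.
>
> **Output:** $\widehat S(\theta)$ from (7).

The tuning constants $C_0,C_1,C_3$ and $D$ are fixed in the appendix. They depend only on $(d,d_\theta,M,\alpha)$.

## 4 Analysis

**Assumption 1.** The functions $a_\theta(x)$, $\Sigma_\theta(x)$ and $g_\theta(y_t|x)$ are measurable in $x$ and continuously differentiable in $\theta$. For some $M\ge2$ and $\alpha\in(0,1]$, and for all $\theta,x,x',t$:

1. $|a_\theta(x)|\le M$ and $|\nabla_\theta a_\theta(x)|\le M$.
2. $M^{-1}I_d\le\Sigma_\theta(x)\le MI_d$, $|\nabla_\theta\Sigma_\theta(x)|\le M$, and
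$$|\Sigma_\theta(x)-\Sigma_\theta(x')|+|\nabla_\theta\Sigma_\theta(x)-\nabla_\theta\Sigma_\theta(x')|\le M|x-x'|^\alpha.$$
3. $M^{-1}\le g_\theta(y_t|x)\le M$ and $|\nabla_\theta\log g_\theta(y_t|x)|\le M$.

The set $\Theta$ may be any neighbourhood of the parameter of interest. Assumptions 1 and 2 of Heng et al. (2021), with bounds that hold on such a neighbourhood, imply Assumption 1 with $\alpha=1$.

We charge unit cost for an evaluation of $a$, $\Sigma$, $g$ or their $\theta$-gradients. We also charge unit cost for an elementary operation on real numbers, a table look-up, and a draw from a standard distribution.

The first result is the Harnack inequality on which the method depends.

**Theorem 1.** *Under Assumption 1, there is $C=C(d,M,\alpha)$ such that for all $T$, all $1\le k\le K$ and all $x,x'$,*
$$h_k(x')\le C\,e^{C|x'-x|/\sqrt\tau}\,h_{k-1}(x).$$

The main result is the following.

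**Theorem 2.** *Under Assumption 1, there is $C=C(d,d_\theta,M,\alpha)$ such that for all $T\ge1$, all data $y_{1:T}$, all $\theta\in\Theta$ and all $\varepsilon>0$, the estimator of Section 3.4 satisfies*
$$\mathbb E\widehat S(\theta)=S(\theta),\qquad \mathbb E|\widehat S(\theta)-S(\theta)|^2\le\varepsilon^2,$$
$$\mathbb E[\mathrm{cost}]\le C(\log eT)^{(d+3)(6+8/\alpha)}\big(T^{d+2}+T^4\varepsilon^{-2}\big).$$

For the converse, let $\mathcal M$ be the class of models that satisfy Assumption 1 with $M=2$, $d_\theta=1$, $a=0$, $\Sigma=I_d$ and $x_\star=0$, and whose $g_\theta$ and $\nabla_\theta\log g_\theta$ are Lipschitz in $x$. These models satisfy the assumptions of Heng et al., and their latent process can be simulated exactly. Let $\mathcal M'\subset\mathcal M$ be the subclass in which both Lipschitz constants are at most $2$.

An *algorithm* is any randomized, adaptive and almost surely terminating procedure that learns about $g$ only through pointwise evaluations of $g$ and $\nabla_\theta g$. Its *complexity* on a class is the supremum over the class of its expected number of evaluations.

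**Theorem 3.** *There are $c>0$ and $T_0$, depending only on $d$, such that the following hold for $T\ge T_0$ and $0<\varepsilon\le cT$.*

*(i) Any algorithm that estimates $S(\theta)$ with mean square error at most $\varepsilon^2$ throughout $\mathcal M$ has complexity at least*
$$c\big\{(T/\log T)^{d+2}+T^4\varepsilon^{-2}\big\}.$$

*(ii) With $\mathcal M'$ in place of $\mathcal M$, the complexity is at least $c\,(T/\log T)^{d+2}\,T^{-2/(d+2)}$.*

Theorems 2 and 3(i) establish (3). In particular, exact unbiasedness costs at most a power of $\log T$. For $d\ge2$, an unbiased estimate with unit variance has the same cost, up to such a power, as any estimate with error $cT$.

To compare with particle methods, call an algorithm *prior-driven* if it has the following property. When the functions $g_\theta(y_t|\cdot)$ are constant at the given $\theta$, each evaluation point has, conditionally on the number of evaluations, the law of $X_t$ for some $t\le T$. Bootstrap particle filters and the coupled conditional particle filters of Heng et al. have this property on $\mathcal M$. The reason is that equal weights make the genealogies and meeting times independent of the Brownian increments.

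**Proposition 1.** *For $T\ge T_0$, any prior-driven algorithm with mean square error at most $(cT)^2$ throughout $\mathcal M'$ has complexity at least $e^{cT}$.*

These results have some limits. The lower bounds concern the worst case over models and data. If the Lipschitz constant of $g$ is fixed, a gap of $2/(d+2)$ remains in the exponent $d+2$, and we do not claim that the term $T^4\varepsilon^{-2}$ is optimal there. Our method needs to know $M$ and $\alpha$. We have not optimized the constants or the power of $\log T$, and we make no claim about practical performance.

## A Theoretical analysis

### A.1 Introduction and preliminaries

Section A.2 proves Theorem 1, Sections A.3 and A.4 prove Theorem 2, and Section A.5 proves the lower bounds. Assumption 1 is in force throughout. The letter $C$ denotes a constant that may change between lines and depends only on $(d,d_\theta,M,\alpha)$. We write $|\cdot|$ for Hilbert space and operator norms, and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$.

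We use two known results. The first is Theorem 1.2(i) of Menozzi et al. (2021), applied with $\sigma=\Sigma^{1/2}$ and a bounded drift. It states that the unique weak solution of (1) has a transition density that is continuous in the space variables, and that for $0<t\le2$,
$$C^{-1}t^{-d/2}e^{-C|x'-x|^2/t}\le p_t(x,x')\le Ct^{-d/2}e^{-|x'-x|^2/(Ct)}. \tag{10}$$

The second concerns martingale differences $d_i$ in a Hilbert space. Burkholder (1988) gives $\|\sum d_i\|_4\le3\|(\sum|d_i|^2)^{1/2}\|_4$. By Minkowski's inequality,
$$\Big\|\sum_id_i\Big\|_4^2\le9\sum_i\|d_i\|_4^2. \tag{11}$$

### A.2 Results on the diffusion process

**Lemma 1.** *We have $\mathbb E\widehat Q_k=Q_k$ and $\mathbb E\nabla_\theta\widehat Q_k=\nabla_\theta Q_k$. There is a constant $C_0$ such that almost surely*
$$|\widehat Q_k(x,x')|+|\nabla_\theta\widehat Q_k(x,x')|\le C_0\,\varphi_\tau(x'-x).$$
*The expected cost of computing both is at most $C$.*

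*Proof.* Let $t\le1$. By Assumption 1, each of $\tilde p_t$, $\nabla_\theta\tilde p_t$, $t^{1-\beta}\Phi_t$ and $t^{1-\beta}\nabla_\theta\Phi_t$ is bounded by $t^{-d/2}e^{-|x'-x|^2/(2Mt)}$ times a polynomial in $|x'-x|/\sqrt t$. Hence
$$|\tilde p_t|+|\nabla_\theta\tilde p_t|\le C\varphi_t(x'-x),\qquad|\Phi_t|+|\nabla_\theta\Phi_t|\le Ct^{\beta-1}\varphi_t(x'-x). \tag{12}$$
It follows that
$$|\widehat p|+|\nabla_\theta\widehat p|\le\frac{(J+2)C^{J+1}}{\Gamma(1+J\beta)}\,\varphi_\tau(x'-x).$$
The fraction is bounded in $J$. Since $G_k$ and $\nabla_\theta G_k$ are bounded, this gives $C_0$. The expected cost is at most $C\,\mathbb E(J+1)$.

For the mean, we recall the parametrix argument. Let $\mathcal L$ be the generator of (1), let $f$ be continuous with compact support, and put $u(s,x)=\int\tilde p_{\tau-s}(x,x')f(x')dx'$. Then
$$(\partial_s+\mathcal L)u(s,x)=\int\Phi_{\tau-s}(x,x')f(x')\,dx',$$
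and $u(s,\cdot)\to f$ uniformly as $s\uparrow\tau$. The same holds with any $t\le1$ in place of $\tau$. Itô's formula therefore gives $p=\tilde p+p\otimes\Phi$, where $\otimes$ is convolution in time and composition in space.

By (12), $|\Phi^{\otimes j}_t|\le C^jt^{j\beta-1}\varphi_t/\Gamma(j\beta)$. Iterating thus gives $p=\sum_{j\ge0}\tilde p\otimes\Phi^{\otimes j}$. Both sides are continuous in $x'$, so this holds for every $x'$.

Given $J=j$, the variables $(u_1,\dots,u_j,z_1,\dots,z_j)$ have density
$$\frac{\Gamma(1+j\beta)}{\tau^{j\beta}\Gamma(\beta)^j}\prod_{i=1}^ju_i^{\beta-1}\cdot\frac{\prod_{i=0}^j\varphi_{u_i}(z_{i+1}-z_i)}{\varphi_\tau(x'-x)}.$$
So $\mathbb E[\widehat p\,;J=j]$ is the $j$-th term of the series, and $\mathbb E\widehat p=p_\tau$. The bound on $\nabla_\theta\widehat p$ allows us to differentiate under the expectation. ∎

The two exponents in (10) differ by a constant factor, which is too crude for an argument repeated over $\log T$ scales. We next make them almost equal. Let $\rho$ be the Riemannian distance of the metric $\Sigma^{-1}$, so that $M^{-1/2}|x-z|\le\rho(x,z)\le M^{1/2}|x-z|$. Put $q=1+2/\alpha$. The proof uses the classical methods of exponential weights (Davies, 1987) and stochastic control (Sheu, 1991), and keeps track of the constants.

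**Lemma 2.** *For all $t>0$, $\delta\in(0,1/2]$ and $x,z\in\mathbb R^d$,*
$$\Big|\log\big(t^{d/2}p_t(x,z)\big)+\frac{\rho(x,z)^2}{2t}\Big|\le\delta\,\frac{\rho(x,z)^2}{2t}+C\delta^{-q}(1+t).$$

*Proof.* It suffices to prove this with $C\delta$ in place of $\delta$ in the first term on the right, and then to rescale $\delta$. Write $\rho=\rho(x,z)$ and
$$s=\delta(t\wedge1),\qquad u=t-s,\qquad\eta=\delta^{1/\alpha}(t\wedge1)^{1/2}.$$
Then $\eta^2\le s\le1$, $\eta^\alpha\le\delta$ and $t/(\delta\eta^2)=\delta^{-q}(t\vee1)$.

*Upper bound.* The function $f=\rho(\cdot,z)$ is Lipschitz, and $\nabla f^*\Sigma\nabla f\le1$ almost everywhere. Let $\psi$ be its mollification at scale $\eta$. By Jensen's inequality and the Hölder continuity of $\Sigma$,
$$|\psi-f|\le C\eta,\qquad\nabla\psi^*\Sigma\nabla\psi\le1+C\delta,\qquad|\mathcal L\psi|\le C/\eta.$$
For $\lambda\ge0$, Itô's formula and Grönwall's inequality give
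$$\mathbb E_xe^{-\lambda\psi(X_u)}\le\exp\{-\lambda\psi(x)+\tfrac12\lambda^2t(1+C\delta)+C\lambda t/\eta\}.$$
By (10), $p_s(x',z)\le Cs^{-d/2}\exp\{-\lambda f(x')+C\lambda^2s\}$. We have $p_t(x,z)=\mathbb E_xp_s(X_u,z)$, $s\le\delta t$ and $\eta\le t/\eta$. Hence
$$\log p_t(x,z)\le C-\tfrac d2\log s-\lambda\rho+\tfrac12\lambda^2t(1+C\delta)+C\lambda t/\eta.$$
To conclude, use $C\lambda t/\eta\le\delta\lambda^2t+Ct/(\delta\eta^2)$ and $\log(t/s)\le\delta^{-q}(1+t)$, and take $\lambda=\rho/t$.

*Lower bound.* Choose a Lipschitz path $\gamma:[0,u]\to\mathbb R^d$ from $x$ to $z$ with Riemannian speed at most $(1+\delta)\rho/u$. Put $\zeta=X-\gamma$, and let $\mathbb Q$ be the law on $[0,u]$ under which $X$ has drift $\dot\gamma-\zeta/\eta^2$. Girsanov's theorem applies. Indeed, the change of drift has linear growth and $\sup_{r\le u}|X_r|$ has Gaussian tails, so Novikov's condition holds on short subintervals.

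Itô's formula for $|\zeta|^2$ gives $\mathbb E_{\mathbb Q}|\zeta_r|^2\le C\eta^2$, and so $\mathbb E_{\mathbb Q}|\zeta_r|^\alpha\le C\delta$. We also have $\Sigma(X_r)^{-1}\le(1+C|\zeta_r|^\alpha)\Sigma(\gamma_r)^{-1}$. Using $|b+b'|^2\le(1+\delta)|b|^2+(1+\delta^{-1})|b'|^2$ and $u\ge(1-\delta)t$, we obtain
$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\tfrac12\mathbb E_{\mathbb Q}\int_0^u\big|\Sigma(X_r)^{-1/2}\big(\dot\gamma_r-\zeta_r/\eta^2-a(X_r)\big)\big|^2dr\le(1+C\delta)\frac{\rho^2}{2t}+\frac{Ct}{\delta\eta^2}.$$
By Jensen's inequality and (10),
$$\log p_t(x,z)\ge\mathbb E_{\mathbb Q}\log p_s(X_u,z)-\mathrm{KL}(\mathbb Q\|\mathbb P)\ge-C-\tfrac d2\log s-\frac{C\eta^2}s-\mathrm{KL}(\mathbb Q\|\mathbb P).$$
Since $\eta^2\le s\le t$, this is the required bound. ∎

Fix $k\ge0$ and $x$. Start the diffusion from $x$ at time $0$, and let $\mathbb P^h$ be its law reweighted by $\prod_{j>k}G_j(X_{(j-k)\tau})/h_k(x)$. The next lemma shows that on the time scale $\tau$, conditioning on future data does not change the order of the displacement.

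**Lemma 3.** $\mathbb E^h|X_\tau-x|^2\le C\tau$.

*Proof.* Put $r(t)=\{\mathbb E^h\rho(x,X_t)^2\}^{1/2}$, which is finite.

*Step 1: comparison of two consecutive scales.* Let $\delta\le1/4$ and $E=\delta^{-q}(1+t)$. At most $2t+1$ observation times lie in $(0,2t]$. By the Markov property, later observations do not affect the conditional law of $X_t$ given $X_{2t}=z$. Under $\mathbb P^h$, the density of this law at $x'$ is therefore at most
$$M^{2(2t+1)}\frac{p_t(x,x')p_t(x',z)}{p_{2t}(x,z)}.$$
By Lemma 2, this is at most
$$e^{CE}t^{-d/2}\exp\Big\{-(1-\delta)\frac{\rho(x,x')^2+\rho(x',z)^2}{2t}+(1+\delta)\frac{\rho(x,z)^2}{4t}\Big\}.$$
Define
$$Y=(1-2\delta)\frac{\rho(x,X_t)^2+\rho(X_t,X_{2t})^2}{2t}-(1+\delta)\frac{\rho(x,X_{2t})^2}{4t}.$$
Then
$$\mathbb E^he^Y\le e^{CE}t^{-d/2}\int e^{-\delta\rho(x,x')^2/(2t)}dx'\le C\delta^{-d/2}e^{CE}.$$
Jensen's inequality gives $\mathbb E^hY\le CE$. By Minkowski's inequality, $\mathbb E^h\rho(X_t,X_{2t})^2\ge(r(2t)-r(t))^2$. Combining these,
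$$(1-2\delta)\Big\{\tfrac12r(2t)^2+2\big(r(t)-\tfrac12r(2t)\big)^2\Big\}\le\tfrac12(1+\delta)\,r(2t)^2+CtE.$$
Thus $(r(t)-\frac12r(2t))^2\le\frac32\delta\,r(2t)^2+CtE$, and so
$$\frac{r(t)}t\le(1+3\sqrt\delta)\frac{r(2t)}{2t}+C\delta^{-q/2}(1+t^{-1/2}). \tag{13}$$

*Step 2: the largest scale.* Let $t\ge T$. The density of $\mathbb P^h$ with respect to the original law is at most $M^{2T}$. Lemma 2 with $\delta=1/2$ then gives $\mathbb E^h\exp\{\rho(x,X_t)^2/(8t)\}\le e^{Ct}$. By Jensen's inequality, $r(t)\le Ct$.

*Step 3: iteration.* Apply (13) with $t=2^i\tau$ and $\delta=(i+2)^{-4}$, for $0\le i<I=\lceil\log_2K\rceil$. The product $\prod_i(1+3(i+2)^{-2})$ converges, and $2^I\tau\ge T$. Hence
$$\frac{r(\tau)}\tau\le C+C\sum_{i<I}(i+2)^{2q}\big(1+2^{-i/2}\tau^{-1/2}\big)\le C(I+1)^{2q+1}+C\tau^{-1/2}.$$
Finally, $I+1\le C\log eT$ and $2(2q+1)=6+8/\alpha$. The choice of $m$ therefore gives $(I+1)^{2q+1}\le C\tau^{-1/2}$. ∎

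*Proof of Theorem 1.* By Lemma 3 and Chebyshev's inequality, the ball $B$ with centre $x$ and radius $C\sqrt\tau$ satisfies $\mathbb P^h(X_\tau\in B)\ge1/2$. With (10), this gives
$$h_k(x)\le2\int_BQ_{k+1}(x,z)h_{k+1}(z)\,dz\le C\tau^{-d/2}\int_Bh_{k+1}.$$
Let $|x'-x|\le\sqrt\tau$ and $k'\in\{k-1,k\}$. The lower bound in (10) gives
$$h_{k'}(x')\ge M^{-2}\int_Bp_{(k+1-k')\tau}(x',z)h_{k+1}(z)\,dz\ge C^{-1}\tau^{-d/2}\int_Bh_{k+1}.$$
So $h_k(x)\le Ch_{k'}(x')$ whenever $|x'-x|\le\sqrt\tau$. For two arbitrary points, apply this with $k'=k$ in steps of length at most $\sqrt\tau$ along the segment that joins them, and then once with $k'=k-1$. ∎

### A.3 Results on the sparse mesh

**Lemma 4.** *There is a constant $C_1\ge1$ with $h_k\le\bar h_k\le C_1h_k$. Moreover, for $1\le k\le K$,*
$$v\,\varphi_\tau(x'-x)\,\bar h_k(x')\le C\kappa([x']-[x])\,\bar h_{k-1}(x). \tag{14}$$

*Proof.* Put $r=|x'-x|/\sqrt\tau$. Then $v\varphi_\tau(x'-x)\le Ce^{-r^2/(4M)}$ and $|[x']-[x]|_1\le\sqrt d\,r+d$. Theorem 1 therefore gives (14) with $h$ in place of $\bar h$.

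Integrating in $x'$ gives $\int\varphi_\tau(x'-x)h_k(x')dx'\le Ch_{k-1}(x)$. By backward induction, $h_k\le\bar h_k\le(1+C/K)^{K-k}h_k$. Both claims follow. ∎

Consider a recursion (4) in a separable Hilbert space, with $f_K$ a constant unit vector. Call it *admissible* if
$$|\Lambda_k(x,x')|\le\bar Q_k(x,x'),\qquad|\widehat\Lambda_k(x,x')|\le(C_0+1)\varphi_\tau(x'-x).$$
In that case $|f_k|\le\bar h_k$. By Lemma 1, the following three recursions are admissible.

- **(a)** The score recursion (5). In particular, $|S(\theta)|/(C_0K)\le\bar Z/Z\le C_1$.
- **(b)** The scalar recursion of Algorithm 2. Here $f_0(x_\star)=\bar Z$ and the output is $\widetilde Z$.
- **(c)** For fixed $1\le j<K$, a recursion on $\mathbb R\times\ell^2(\mathbb Z^d)$ with $f_K=(1,0)$. It uses the scalar kernels of (b), multiplied at step $j$ by the map $(z,s)\mapsto(0,z\,\mathbf 1_{[x']})$, where $\mathbf 1_c$ is the unit vector at $c$. Here $f_0(x_\star)=(0,\bar Z\pi_j)$ and the output is $(0,V_j)$.

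**Lemma 5.** *There are constants $D_0$ and $C_2$ such that, for all $D\ge D_0$ and every admissible recursion, Algorithm 1 satisfies $\mathbb E\widehat f=f_0(x_\star)$ and*
$$\|\widehat f-f_0(x_\star)\|_4^2\le C_2\bar Z^2\mathcal E,\qquad\text{where}\quad\mathcal E=\frac1n+\sum_{k=1}^K\sum_c\frac{(\kappa*\pi_{k-1})(c)^2}{N_{k,c}}.$$

*Proof.* No constant in this proof depends on $D$. Let $\mathcal F_k$ be generated by the positions, outgoing edges and kernel estimates of all nodes in layers $k,\dots,K$, and let $\mathcal F_{K+1}$ be trivial. For a node $w$ of layer $i$, write $N_w=N_{i,[x_w]}$.

Let $F_k(x)$ be the value that an additional node of layer $k$ at position $x$ would receive, using fresh edges. Given $x_w=x$, the value of a node $w$ in layer $k$ has the law of $F_k(x)$.

By (14), an edge from $x$ in layer $k$ to $x'$ in layer $k+1$ satisfies
$$\frac{v\,|\widehat\Lambda_{k+1}(x,x')|}{\kappa([x']-[x])}\le C\frac{\bar h_k(x)}{\bar h_{k+1}(x')}. \tag{15}$$
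Hence $|F_k(x)|\le C^{K-k}\bar h_k(x)$, and
$$A_k=\sup_x\|F_k(x)\|_4/\bar h_k(x)$$
is finite, with $A_K=1$. We will show that $A_k\le2$.

For $k<K$, an edge from $x$ ends at $w$ with probability $\kappa([x_w]-[x])/N_w$. Therefore
$$\bar F_k(x):=\mathbb E[F_k(x)\,|\,\mathcal F_{k+1}]=\sum_{w\in\text{layer }k+1}\frac v{N_w}\Lambda_{k+1}(x,x_w)F_w. \tag{16}$$

*Error due to the edges.* Given $\mathcal F_{k+1}$, the variable $F_k(x)$ is an average of $D$ i.i.d. terms. The label of the endpoint of an edge is independent of $\mathcal F_{k+1}$. Conditioning on this label and on the position of the endpoint, (15) shows that each term has $L^4$ norm at most $CA_{k+1}\bar h_k(x)$. By (11),
$$\|F_k(x)-\bar F_k(x)\|_4^2\le CD^{-1}A_{k+1}^2\bar h_k(x)^2. \tag{17}$$

*Error due to the nodes.* For $i>k$, let $\Lambda_{k,i}$ be the kernel obtained by composing $\Lambda_{k+1},\dots,\Lambda_i$. For $w$ in layer $i$, put
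$$Y_w=\frac v{N_w}\Lambda_{k,i}(x,x_w)F_w,\qquad H_i=\sum_{w\in\text{layer }i}Y_w,\qquad H_{K+1}=f_k(x).$$

Let $\pi_i^{k,x}$ be the law of the cell at step $i$ of the chain (8) started from $x$ at step $k$. By (14), $v\bar P_i(z,x')\le C\kappa([x']-[z])$. By admissibility, $|\Lambda_{k,i}(x,x')|\bar h_i(x')/\bar h_k(x)$ is at most the density of this chain at step $i$. Thus
$$v\,|\Lambda_{k,i}(x,x')|\,\bar h_i(x')\le C\bar h_k(x)\,(\kappa*\pi^{k,x}_{i-1})([x']). \tag{18}$$
In particular, $\sum_w|Y_w|$ has a deterministic bound. This justifies the exchanges of sums and integrals below, and the use of (11) for infinitely many terms.

By (16), $H_{k+1}=\bar F_k(x)$. The positions are uniform in their cells, so with $\bar F_K=f_K$,
$$\mathbb E[H_i\,|\,\mathcal F_{i+1}]=\int\Lambda_{k,i}(x,x')\bar F_i(x')\,dx'=H_{i+1}.$$
Consequently
$$\bar F_k(x)-f_k(x)=\sum_{i=k+1}^K\ \sum_{w\in\text{layer }i}\big(Y_w-\mathbb E[Y_w|\mathcal F_{i+1}]\big).$$
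The nodes of layer $i$ are independent given $\mathcal F_{i+1}$. Ordered by decreasing layer, the summands are therefore martingale differences. This proves unbiasedness.

For $w$ in layer $i$ and cell $c$, (18) gives $\|Y_w\|_4\le CA_i\bar h_k(x)(\kappa*\pi^{k,x}_{i-1})(c)/N_{i,c}$. By (11),
$$\|\bar F_k(x)-f_k(x)\|_4^2\le C\bar h_k(x)^2\sum_{i=k+1}^KA_i^2\sum_c\frac{(\kappa*\pi_{i-1}^{k,x})(c)^2}{N_{i,c}}. \tag{19}$$

*Conclusion.* The inner sum in (19) is at most $1/(DK)$. Together with (17) and $|f_k|\le\bar h_k$, this gives
$$A_k\le1+CD^{-1/2}\max_{i>k}A_i.$$
Choose $D_0$ so that $CD_0^{-1/2}\le1/2$. Backward induction then gives $A_k\le2$ for all $k$.

The roots are i.i.d. given $\mathcal F_1$, so (11) and (17) give $\|\widehat f-\bar F_0(x_\star)\|_4^2\le C\bar Z^2/n$. Combining this with (19) at $(k,x)=(0,x_\star)$ proves the lemma. ∎

### A.4 Results on the score estimator

Fix an integer $D\ge\max(D_0,864C_2)$. Let $\mathcal E_r$ be the value of $\mathcal E$ for allocation $r$. It is a function of the earlier rounds.

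**Lemma 6.** $\|\mathcal E_r\|_2\le C4^{-r}$.

*Proof.* Let $e_r=\max_{0\le k<K}\|\widehat\pi_k^r-\pi_k\|_4$, where the underlying norm is that of $\ell^2(\mathbb Z^d)$. Decompose
$$\kappa*\pi_k=\kappa_r*\widehat\pi^r_k+\kappa_r*(\pi_k-\widehat\pi_k^r)+(\kappa-\kappa_r)*\pi_k.$$
By (9), $\sum_c(\kappa_r*\widehat\pi_k^r)(c)^2/N_{k+1,c}\le1/n$. By Young's inequality, the other two terms have $\ell^2$ norms at most $|\pi_k-\widehat\pi_k^r|$ and $d2^{-r}$. For these we use $N_{k+1,c}\ge DK$. Hence
$$\mathcal E_r\le C4^{-r}+\frac3{DK}\sum_{k=0}^{K-1}|\pi_k-\widehat\pi_k^r|^2,\qquad\|\mathcal E_r\|_2\le C4^{-r}+\frac{3e_r^2}D. \tag{20}$$

Next we claim that
$$|\widehat\pi_k^{r+1}-\pi_k|\le\frac3{\bar Z}\big(|V_k-\bar Z\pi_k|+|\widetilde Z-\bar Z|\big).$$
If $\widetilde Z\ge\bar Z/2$, this holds because projection onto a closed convex set containing $\pi_k$ does not increase the distance to $\pi_k$. Otherwise the right side exceeds $3/2$, while the left side is at most $\sqrt2$.

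Apply Lemma 5 to recursions (b) and (c), conditionally on the earlier rounds. The case $k=0$ is covered by (b), since $V_0=\widetilde Z\pi_0$. We obtain $e_{r+1}^2\le36C_2\|\mathcal E_r\|_2$. By (20) and the choice of $D$,
$$e_{r+1}^2\le C4^{-r}+e_r^2/8.$$
Since $e_0\le1$, it follows that $e_r^2\le C4^{-r}$. Substituting in (20) completes the proof. ∎

**Lemma 7.** *Given the earlier rounds, a run of Algorithm 1 for the score with allocation $r$, or a run of pilot round $r$, has expected cost at most $C(K^{d+2}+K^24^r)$.*

*Proof.* There are $nD^k$ paths from a root to layer $k$. Along each of them, the cell index is a random walk with step law $\kappa$. By Chernoff's bound, the expected number of these paths that end at $\ell^\infty$-distance more than $b$ from $[x_\star]$ is at most $2d\,n(CD)^K2^{-b/2}$. This is at most $1$ for $b=C(K+r)$ with $C$ large. So the expected number of pairs $(k,c)$ that are reached is at most $CK(K+r)^d$.

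For each such pair, computing $N_{k,c}$ costs at most $C(r+1)^d$. By (9), the number of nodes generated is at most $DK+1$ times the number of pairs reached, plus $(K+1)n$. Each node has bounded expected cost by Lemma 1. Steps 2 and 3 of Algorithm 2 have expected cost linear in the number of nodes. The total is at most
$$CK(K+r)^d\{K+(r+1)^d\}+CK^24^r.$$
If $(r+1)^d\le K$, the first term is at most $CK^{d+2}$. Otherwise it is bounded by a polynomial in $r$, and hence by $C4^r$. ∎

*Proof of Theorem 2.* Put $u=f_0(x_\star)/Z=(1,S(\theta)/(C_0K))$ and $\xi_i=U_i/Z-u$. Given the pilot rounds, the $\xi_i$ are i.i.d. and centred. Lemmas 4–6 give $\|\xi_i\|_4^2\le C4^{-R}$. By (11), an average $\bar\xi$ of $2^l$ of them satisfies
$$\|\bar\xi\|_4^2\le C2^{-l}4^{-R}. \tag{21}$$

The function $\Psi$ is bounded and invariant under positive scaling. Since $|S(\theta)|/(C_0K)\le C_1$, it equals $s/z$ on the ball of radius $1/4$ about $u$. Taylor's formula inside this ball, and boundedness outside it, give
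$$|\Psi(u+\xi)-\Psi(u)|\le C|\xi|,\qquad|\Psi(u+\xi)-\Psi(u)-\Psi'(u)\xi|\le C|\xi|^2$$
for all $\xi$.

For $l\ge1$, the constant and linear terms cancel in $I_l$. So (21) gives
$$\|I_l\|_2\le C2^{-l}4^{-R},\qquad\|\Psi(\bar U_l)-\Psi(u)\|_2\le C2^{-l/2}2^{-R},$$
where the second bound also holds for $l=0$. Since $L$ is independent of the $U_i$,
$$\|\mathbb I\{L\ge l\}2^{3l/2}I_l\|_2=2^{3l/4}\|I_l\|_2\le C2^{-l/4}4^{-R}\qquad(l\ge1).$$
These norms are summable, so we may take expectations in (7) term by term. The sum telescopes, and
$$\mathbb E\widehat S(\theta)=C_0K\lim_{l\to\infty}\mathbb E\Psi(\bar U_l)=C_0K\Psi(u)=S(\theta).$$
The same bounds give $\|\widehat S(\theta)-S(\theta)\|_2\le C_3K2^{-R}$ for a constant $C_3$. By the choice of $R$, this is at most $\varepsilon$.

Since $\mathbb E2^L<\infty$, Lemma 7 bounds the total expected cost by $C\{(R+1)K^{d+2}+K^24^R\}$. If $2^R\le K^d$, then $R+1\le C\log eK$. Otherwise $(R+1)K^{d+2}\le K^24^R$. As $4^R\le1+CK^2\varepsilon^{-2}$, the expected cost is at most
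$$C\big(K^{d+2}\log eK+K^4\varepsilon^{-2}\big).$$
Substituting $K=mT$ gives the stated bound. ∎

### A.5 Results on lower bounds

The notation of this section is independent of Sections A.2–A.4. The process $X$ is a Brownian motion from $0$, and $T$ is large. We fix a small $\eta=\eta(d)>0$, take $\Theta=(-\eta,\eta)$, and estimate the score at $\theta=0$. Constants depend only on $d$.

A model is specified by functions $g_{\theta,t}(x)$ with values in $[e^{-C\eta},e^{C\eta}]$. To obtain a normalized observation density, give $\{1,\dots,T\}\times\{0,1\}$ the uniform probability measure and set
$$g_\theta((t,1)|x)=g_{\theta,t}(x),\qquad g_\theta((t,0)|x)=2-g_{\theta,t}(x),\qquad y_t=(t,1).$$
Let $\chi(x)$ be the first coordinate of $x$, clipped to $[-1,1]$.

#### A.5.1 Random signs

Let $\psi(x)=\prod_{r=1}^d(1-|x^r|)_+$. Its integer translates form a partition of unity. For $s\in\{0,1\}$, $\delta\in(0,1]$ and independent signs $\xi_{t,i}\in\{\pm1\}$, put
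$$\zeta_t(x)=\eta\delta^s\sum_{i\in\mathbb Z^d}\xi_{t,i}\,\psi(x/\delta-i).$$
Then $|\zeta_t|\le\eta$, and $\zeta_t$ is Lipschitz, with constant $C\eta$ if $s=1$. The $\zeta_t$ are independent, and
$$0\le\operatorname{Cov}(\zeta_t(x),\zeta_t(x'))\le\delta^{2s}\,\mathbb I\{|x-x'|_\infty<2\delta\}. \tag{22}$$

An evaluation of the model involves at most $2^d$ signs, and we reveal these to the algorithm. Its *transcript* consists of its own random draws and the revealed signs. Let $\mathbf R_0$ be the law of the transcript when all signs are symmetric. Let $\mathbf R$ be its law when the signs have means $b_{t,i}\in[-1/2,1/2]$.

Each newly revealed sign contributes $-\frac12\log(1-b_{t,i}^2)\le b_{t,i}^2$ to $\mathrm{KL}(\mathbf R_0\|\mathbf R)$. By the chain rule and Pinsker's inequality, every event $A$ satisfies
$$2\{\mathbf R(A)-\mathbf R_0(A)\}^2\le\mathbb E_{\mathbf R_0}\sum_{(t,i)\text{ revealed}}b_{t,i}^2. \tag{23}$$

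#### A.5.2 A smoothing law spread over many tubes

We construct a model in two phases. The first spreads the state over a ball of radius of order $T$. The second traps it near a lattice point.

Put $n=\lfloor T/2\rfloor$, $n'=T-n$ and $\ell=4\eta^{-1}\log T$. For $j\in\ell\mathbb Z^d$, let $B_j=j+[-\ell/2,\ell/2)^d$. Let $\mathcal J^\pm$ be the set of $j$ with $\pm j^1\ge2\ell$ and $B_j\subset\{|x|\le\eta n/2\}$. Each of these two sets has at least $c(T/\ell)^d$ elements.

**Lemma 8.** *There are $C\eta$-Lipschitz functions $g^0_t$ with values in $[e^{-C\eta},e^{C\eta}]$, where $C$ does not depend on $\eta$, such that the following holds. Let $\Pi$ be the smoothing law of $(X_n,\dots,X_T)$ for the weights $g^0_t$. For each $j\in\mathcal J^+\cup\mathcal J^-$, there is a Markov law $\nu_j$ with transition densities bounded by a constant such that*
$$\Pi\ge T^{-C}\nu_j\quad\text{and}\quad\nu_j(A_j)\ge1/2,$$
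*where $A_j=\{|X_t-j|\le\ell/4\text{ for }t=n,\dots,T\}$.*

*Proof. First phase.* Consider the quadratic form $\sum_{t=1}^n(x_t-x_{t-1})^2$ with $x_0=0$. It has the positive and increasing eigenvector $e_t=\sin(\pi t/(2n+1))$. Its least eigenvalue is therefore
$$\lambda=4\sin^2\big(\pi/(4n+2)\big)\le3/n^2.$$
For $t\le n$, set
$$g_t^0(x)=\exp\{\tfrac\lambda2\min(|x|^2,\eta^2n^2)\}.$$
Let $\varpi$ be the unnormalized density of $X_n$ under the weight $\prod_{t\le n}g^0_t(X_t)$. We claim that
$$\int\varpi\le Cn^{3d},\qquad\varpi(z)\ge\tfrac12(2\pi n)^{-d/2}\quad\text{for }|z|\le\eta n/2. \tag{24}$$

For the first bound, the weight is at most $e^{3/2}\exp\{\frac12(1-\frac1n)\lambda\sum_t|X_t|^2\}$. The expectation of this exponential is $\prod_i(1-s_i)^{-d/2}$, where $s_i=(1-\frac1n)\lambda/\lambda_i$ and the $\lambda_i$ are the eigenvalues of the form. We have $s_i\le1-1/n$ and $\sum_is_i\le\lambda\sum_{t\le n}t\le3$. By convexity, $-\log(1-s_i)\le2s_i\log n$. This gives the first bound.

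For the second, note that the shift $x_t\mapsto x_t+ze_t/e_n$ preserves $\sum_t|x_t-x_{t-1}|^2-\lambda\sum_t|x_t|^2$. It sends paths with $x_n=0$ and $\max_t|x_t|\le\eta n/2$ to paths with $x_n=z$ and $\max_t|x_t|\le\eta n$. So $\varpi(z)$ is at least $(2\pi n)^{-d/2}$ times the probability that a Brownian bridge of duration $n$ stays within $\eta n/2$ of the origin. That probability tends to one, which proves (24).

*Second phase.* Let $u(x)=\exp\{-\eta\operatorname{dist}(x,\ell\mathbb Z^d)\}$ and $\bar u(x)=\mathbb Eu(x+W_1)$. For $t>n$, set $g_t^0=u/\bar u$. Both $\log u$ and $\log\bar u$ are $\eta$-Lipschitz, and they differ by at most $C\eta$.

The transition density
$$P(x,x')=\mathcal N_d(x';x,I_d)\,u(x')/\bar u(x)\le Ce^{-|x'-x|^2/4}$$
is reversible with respect to the periodic function $u\bar u$. Let $\nu_j$ be the law of the $P$-chain started at time $n$ from the density on $B_j$ proportional to $u\bar u$. This initial density is at most $Ce^{-2\eta|x-j|}$, and the chain is stationary modulo $\ell\mathbb Z^d$.

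If $A_j$ fails, then at some time the chain is farther than $\ell/4$ from the lattice, or it makes a jump of length at least $\ell/2$. Hence
$$\nu_j(A_j^c)\le CT\big(\ell^de^{-\eta\ell/2}+e^{-\ell^2/32}\big)\le1/2.$$

Finally, the unnormalized density of $\Pi$ is
$$\varpi(x_n)\,\frac{\bar u(x_n)}{\bar u(x_T)}\prod_{t>n}P(x_{t-1},x_t).$$
The middle factor lies in $[T^{-C},T^C]$, because $e^{-\eta\sqrt d\,\ell/2}\le\bar u\le1$. With (24), this gives $\Pi\ge T^{-C}\nu_j$. ∎

#### A.5.3 Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3.* Let $\mathcal C$ be the complexity of the algorithm, and let $\widehat S$ be its output.

*Step 1: the cost of finding the right tube.* Take
$$g_{\theta,t}=g_t^0\quad(t\le n),\qquad g_{\theta,t}=e^{\theta\chi}g_t^0(1+\zeta_t)\quad(t>n).$$
For small $\eta$, these models lie in $\mathcal M$ if $s=0$ and in $\mathcal M'$ if $s=1$. The score $S$ is the smoothing expectation of $\sum_{t>n}\chi(X_t)$.

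For a small constant $c_0$ and a large constant $C'$, set
$$\delta=(c_0/T)^{1/(d+2s)},\qquad\mu=C'T^{-1}\log T,\qquad b=\mu/(\eta\delta^s).$$
Then $b\le1/2$ for large $T$. Under *alternative $j$*, the signs with $\delta i\in B_j$ have mean $b$, and all other signs are symmetric. Then $0\le\mathbb E\zeta_t(x)\le\mu$. This mean equals $\mu$ if $|x-j|\le\ell/4$, and it vanishes if $|x-j|_\infty>\ell$.

We show that under alternative $j$, the smoothing law concentrates near $j$. Put
$$\Xi=\int_{A_j}\prod_{t>n}(1+\zeta_t(x_t))\,d\nu_j.$$
Then $\mathbb E\Xi\ge\frac12(1+\mu)^{n'}$. By (22) and the bound on the transition densities of $\nu_j$,
$$\frac{\operatorname{Var}\Xi}{(1+\mu)^{2n'}}\le\iint\prod_{t>n}\big(1+\delta^{2s}\mathbb I\{|x_t-x'_t|_\infty<2\delta\}\big)\,d\nu_j\,d\nu_j-1\le(1+C\delta^{d+2s})^{n'}-1.$$
For small $c_0$, Chebyshev's inequality gives $\Xi\ge\frac14(1+\mu)^{n'}$ with probability at least $0.99$.

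Let $E_j$ be the set of paths that satisfy $|x_t-j|_\infty\le\ell$ at no more than $0.9n'$ of the times $t>n$. The integral $\int_{E_j}\prod_{t>n}(1+\zeta_t(x_t))\,d\Pi$ has mean at most $(1+\mu)^{0.9n'}$. By Markov's inequality, it is at most $100(1+\mu)^{0.9n'}$ with probability at least $0.99$.

By Lemma 8, the corresponding integral over all paths is at least $T^{-C}\Xi$. So with probability at least $0.98$ over the signs, the smoothing probability of $E_j$ is at most
$$400\,T^C(1+\mu)^{-0.1n'}\le0.01,$$
provided that $C'$ is large. If $j\in\mathcal J^\pm$, then $\pm\sum_{t>n}\chi(x_t)\ge0.8n'$ outside $E_j$. On this event we therefore have $\pm S\ge T/4$.

Suppose that $\varepsilon\le T/40$. By Chebyshev's inequality, $\{\widehat S>0\}$ has probability at least $0.97$ under every alternative in $\mathcal J^+$, and at most $0.03$ under every alternative in $\mathcal J^-$. For one of these two sets, call it $\mathcal J$, all these probabilities differ from $\mathbf R_0(\widehat S>0)$ by at least $0.47$.

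Now sum (23) over $j\in\mathcal J$. The cubes $B_j$ are disjoint, so $0.4\,|\mathcal J|\le2^db^2\mathcal C$. Hence
$$\mathcal C\ge c\,(T/\log T)^{d+2}\,T^{-2s/(d+2s)}.$$
The case $s=1$ is part (ii). The case $s=0$ gives the first term in part (i).

*Step 2: the cost of accuracy.* Take $s=0$ and $g_{\theta,t}=e^{\theta\chi}(1+\zeta_t)$ for all $t$. For $0\le\mu\le1/T$, give the signs the means
$$b_{t,i}=(e^{\mu\chi(\delta i)}-1)/\eta,\qquad|b_{t,i}|\le2\mu/\eta\le1/2.$$
Put $O=\sum_{t=1}^T\chi(X_t)$ and $\Upsilon(\mu)=\log\mathbb Ee^{\mu O}$.

Let $\delta\to0$ with $T$ fixed. Then $1+\mathbb E\zeta_t\to e^{\mu\chi}$ uniformly. So the means of $Z$ and $\partial_\theta Z$ over the signs converge to $\mathbb Ee^{\mu O}$ and $\mathbb E[Oe^{\mu O}]$. By (22), their variances are at most $T^24^T$ times the probability that two independent Brownian motions come within $\ell^\infty$-distance $2\delta$ at one of the times $1,\dots,T$. This probability tends to zero. Hence $S\to\Upsilon'(\mu)$ in probability.

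By symmetry, $\Upsilon'(0)=0$. The second derivative $\Upsilon''(\mu)$ is the variance of $O$ under a law with density at least $e^{-2}$ relative to Wiener measure. Since $\mathbb E[\chi(X_t)X_t^1]\ge c\sqrt t$ for $t\ge1$,
$$\Upsilon''(\mu)\ge e^{-2}\operatorname{Var}O\ge e^{-2}\frac{\operatorname{Cov}(O,X^1_T)^2}T\ge c_1T^2.$$

Choose $\mu=24\varepsilon/(c_1T^2)$. This is at most $1/T$ when $\varepsilon\le c_1T/24$, and it gives $\Upsilon'(\mu)\ge24\varepsilon$. Choose $\delta$ so small that $S$ is within $\varepsilon$ of its limit with probability at least $0.99$, both for this $\mu$ and for symmetric signs.

The event $\{\widehat S>12\varepsilon\}$ then has probability at least $0.98$ in the first case and at most $0.02$ in the second. By (23), $1\le2^d(2\mu/\eta)^2\mathcal C$. Thus $\mathcal C\ge cT^4\varepsilon^{-2}$. Averaging this bound with that of Step 1 proves part (i). ∎

*Proof of Proposition 1.* Let $r=\eta T/5$ and $f(x)=\min\{1,(x^1-r)_+\}$. Consider the two models $g_{\theta,t}=e^{\theta f}$ and $g_{\theta,t}=e^{(\theta+\eta)f}$, which both lie in $\mathcal M'$. Their scores are $\Upsilon'(0)$ and $\Upsilon'(\eta)$, where now $\Upsilon(\mu)=\log\mathbb E\exp\{\mu\sum_tf(X_t)\}$.

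For large $T$, the first score lies in $[0,1]$. For the second, consider the event that $X^1_{T/2}\ge2r$ and that $X^1$ stays above $r+1$ on $[T/2,T]$. For large $T$, it has probability at least $e^{-5r^2/T}=e^{-\eta^2T/5}$. By convexity,
$$\Upsilon'(\eta)\ge\Upsilon(\eta)/\eta\ge T/2-\eta T/5\ge T/4.$$

Suppose that the root mean square error is at most $T/40$. Then $\{\widehat S>T/8\}$ has probability at most $1/16$ in the first model and at least $15/16$ in the second. The two models agree on $\{x^1\le r\}$. In the first model, the algorithm must therefore make an evaluation in $\{x^1>r\}$ with probability at least $7/8$.

In that model $g_{0,t}=1$. For a prior-driven algorithm, the probability of such an evaluation is thus at most $\mathcal C\,e^{-r^2/(2T)}$. Hence $\mathcal C\ge\frac78e^{\eta^2T/50}$. ∎
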